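# On the conditioning of the log-average periodogram for Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the covariance matrix of the log-average periodogram of a zero mean stationary Gaussian process stays well conditioned. The periodogram is based on the discrete cosine transform, the number of averaged frequencies is fixed, and the spectral measure is only assumed to have infinite support. The condition number is bounded in the sample size if and only if the spectral measure satisfies an explicit inequality, which holds for all Muckenhoupt $A_2$ densities and for some singular measures. It tends to one on every compact frequency band inside $(0,\pi)$ if and only if adjacent short intervals of equal length have asymptotically equal spectral mass, locally uniformly. These criteria decide how much least squares estimators can gain from decorrelation.

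## 1 Introduction

Regression on the log-average periodogram is a standard way to estimate spectral quantities. Klockmann and Krivobokova (2023) approximated the entries of its covariance matrix. This paper studies the eigenvalues of that matrix.

Let $y_1,\dots,y_k$ be observations of a real zero mean stationary Gaussian process. Put $N=k-1$ and $\lambda_s=\pi s/N$. The spectral components are given by the orthogonal discrete cosine transform (DCT I),
$$Y_s=\sqrt{2/N}\,\epsilon_s\sum_{n=0}^N\epsilon_n\cos(n\lambda_s)\,y_{n+1},\qquad s=0,\dots,N,$$
where $\epsilon_0=\epsilon_N=1/\sqrt2$ and $\epsilon_n=1$ otherwise. Fix $m\ge1$, let $k\ge\max(m,2)$, and divide the indices into $T=\lfloor k/m\rfloor$ bins $B_1,\dots,B_T$ of $m$ consecutive indices. The last bin also takes the remainder. The log-average periodogram and its covariance matrix are
$$Y_j^*=\log\Big(\frac1{|B_j|}\sum_{s\in B_j}Y_s^2\Big),\qquad \boldsymbol\Gamma_k=\big[\operatorname{Cov}(Y_j^*,Y_{j'}^*)\big]_{j,j'=1}^T .$$

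The $Y_j^*$ are usually treated as uncorrelated, for instance when estimating a spectral density (Klockmann and Krivobokova, 2024). Following the work of Ephraim and Roberts (2005) on the log-periodogram, Klockmann and Krivobokova (2023) proposed to decorrelate them first, and reported improvements in simulations.

The possible gain is governed by the condition number $\kappa_k$ of $\boldsymbol\Gamma_k$. Compare ordinary least squares (OLS) with generalized least squares (GLS) based on $\boldsymbol\Gamma_k$. The Kantorovich inequality (Magness and McGuire, 1962) gives
$$\max\frac{\operatorname{Var}(\text{OLS})}{\operatorname{Var}(\text{GLS})}=\frac{(\kappa_k+1)^2}{4\kappa_k},\tag{1}$$
where the maximum is over all full rank designs and all linear functions of the coefficients. We ask for which processes this gain stays bounded, and for which it disappears.

Earlier results give sufficient conditions for weak correlation. Klockmann and Krivobokova (2023) assume a positive $\alpha$-Hölder spectral density and obtain off-diagonal entries of order $\log(k)^2k^{-2\alpha}$. Summing this bound along a row controls the eigenvalues only for $\alpha>1/2$. For the Fourier transform, Robinson (1995), Moulines and Soulier (1999) and Faÿ (2010) treat the log-periodogram under regularity conditions that allow a power singularity at zero. Giraitis and Koul (2013) obtain variances of general weighted sums of the periodogram itself for such densities. Chen et al. (2006) bound the growth of the condition number of the correlation matrix of the Fourier coefficients under long memory. We know of no earlier necessary and sufficient condition for the log-periodogram, with or without averaging.

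This paper gives such conditions, for bounded gain on the whole frequency range and for no gain on interior frequency bands. No spectral density needs to exist, and neither condition depends on $m$.

## 2 Main results

Let $\mu$ be the spectral measure on $[0,\pi]$, so that $E(y_ny_{n+h})=\int\cos(h\lambda)\,d\mu(\lambda)$. We assume throughout that $\mu$ has infinite support. Then the covariance matrix $\boldsymbol\Omega=[\omega_{st}]$ of the spectral components is invertible for every $k$. If a spectral density $f$ exists, we write $d\mu=f\,d\lambda/\pi$.

An interval means a closed subinterval $I$ of $[0,\pi]$ of positive length $|I|$. Let $\mathcal D_n(I)$ be its division into $2^n$ intervals of equal length. Define
$$d\nu=\sin^2\lambda\,d\mu,\qquad \ell(I)=\int_I\sin\lambda\,d\lambda,\qquad q(I)=\frac{\nu(I)}{\ell(I)^2}.$$
Away from $0$ and $\pi$, $q(I)$ is comparable to $\mu(I)/|I|^2$.

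Both of the following conditions include the requirement that $q(I)>0$ for every interval. The first is that, for some $K,\delta>0$,
$$\sum_{J\in\mathcal D_n(I)}\left\{\frac{q(I)}{q(J)}\right\}^2\le K2^{-\delta n}\quad\text{for all intervals $I$ and all } n\ge0.\tag{C1}$$
The second is that
$$\lim_{h\downarrow0}\frac{\mu([x,x+h])}{\mu([x-h,x])}=1\quad\text{uniformly for $x$ in compact subsets of }(0,\pi).\tag{C2}$$

**Theorem 1.** *For each fixed $m$, the following are equivalent.*

1. *The largest eigenvalue of $\boldsymbol\Gamma_k$ is bounded in $k$.*
2. *The condition number of $\boldsymbol\Gamma_k$ is bounded in $k$.*
3. *Condition (C1) holds.*

For an interval $\mathcal K$, let $\boldsymbol\Gamma_k^{\mathcal K}$ be the principal submatrix for the bins whose frequencies all lie in $\mathcal K$. Let $\psi'$ be the trigamma function, $\mathbb I$ the identity matrix and $\|\cdot\|$ the operator norm.

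**Theorem 2.** *For each fixed $m$, the following are equivalent as $k\to\infty$.*

1. *The condition number of $\boldsymbol\Gamma_k^{\mathcal K}$ tends to one for every interval $\mathcal K\subset(0,\pi)$.*
2. *$\|\boldsymbol\Gamma_k^{\mathcal K}-\psi'(m/2)\mathbb I\|\to0$ for every interval $\mathcal K\subset(0,\pi)$.*
3. *Condition (C2) holds.*

## 3 Derivation of the two criteria

The positive constants $c,C$ may depend on $\mu$, $m$ and $\mathcal K$, but not on $k$ or on other intervals. For vectors, $\|\cdot\|$ is the Euclidean norm. The norms $\|\cdot\|_2$ and $\|\cdot\|_4$ are Schatten norms. Thus, if an operator $\Psi$ has finitely many columns in $L^2(\mu)$, then $\|\Psi\|_4^4$ is the sum of the squared entries of their Gram matrix. We write $[E,E']$ for the convex hull of two points or sets, in either order.

Concavity of the sine gives, for $J\subset I$,
$$\tfrac12|I|\max_I\sin\le\ell(I)\le|I|\max_I\sin,\qquad \ell(J)\ge\tfrac14(|J|/|I|)^2\ell(I).\tag{2}$$
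We also have
$$q(I)\le4\mu(I)/|I|^2,\qquad q(J)\le\{\ell(I)/\ell(J)\}^2q(I).\tag{3}$$
Define
$$\tau(I)=\int_{\lambda\notin I}\frac{d\nu(\lambda)}{\ell([I,\lambda])^2},\qquad p(I)=q(I)+\tau(I)=\int\frac{d\nu(\lambda)}{\ell([I,\lambda])^2}.$$
Both decrease when $I$ is enlarged, and $p(I)\ge\nu([0,\pi])/4>0$.

### 3.1 The spectral components

Put $\beta=\sqrt2-1$ and
$$u_0=\sin\frac{N\lambda}2,\quad u_1=\cos\frac{N\lambda}2,\quad v_0=\beta u_1,\quad v_1=-\beta u_0,\quad g_s=\frac{\sin\lambda}{\cos\lambda_s-\cos\lambda}.$$
The sum of $\exp(\mathrm inx)$ over $0\le n\le N$, with weight $1/2$ at both ends, is $\exp(\mathrm iNx/2)\sin(Nx/2)\cot(x/2)$. Apply this at $x=\lambda\pm\lambda_s$ and correct the end weights to $1/\sqrt2$. If $s$ has parity $e\in\{0,1\}$, the result is
$$\sum_{n=0}^N\epsilon_n\cos(n\lambda_s)\exp\{\mathrm i(n-N/2)\lambda\}=\mathrm i^e(u_eg_s+v_e).$$
Hence components of different parity are independent. For $s,t$ of the same parity $e$,
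$$\omega_{st}=\int\phi_s\phi_t\,d\mu,\qquad\phi_s=\epsilon_s\sqrt{2/N}\,(u_eg_s+v_e),\tag{4}$$
with $\phi_s(\lambda_s)$ defined by continuity. This is a form of the known Cauchy-like structure of transformed Toeplitz matrices (Kailath and Olshevsky, 2005).

We need three bounds. Let $d=|\lambda-\lambda_s|$. Then $|u_e|=|\sin(Nd/2)|$ and $|g_s|=\sin\lambda/\ell([\lambda_s,\lambda])\le2/d$, so
$$|\phi_s(\lambda)|\le C\sqrt N/(1+Nd).\tag{5}$$

Next, if $0<s<N$, $\lambda_s\in J$ and $N|J|\le50m$, then
$$N\phi_s(\lambda)^2\le C\left\{\frac{\sin^2\lambda}{\ell([J,\lambda])^2}+1\right\},\qquad\text{and hence}\quad N\omega_{ss}\le Cp(J).\tag{6}$$
For $d\ge1/N$, this follows from (2), because $|[J,\lambda]|\le Cd$. For $d<1/N$, we have $|u_eg_s|\le N\sin\lambda/\sin\lambda_s$. In that case also $\ell([J,\lambda])\le C\sin\lambda_s/N$, because $\sin\lambda_s\ge2/N$.

Finally, let $s$ be arbitrary and $d\le1/N$. The maximum of the sine on $[\lambda_s,\lambda]$ is then at most $2\sin\lambda$, so $|u_eg_s|\ge N/(2\pi)$. For large $N$ we obtain
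$$|\phi_s(\lambda)|\ge c\sqrt N\qquad(d\le1/N).\tag{7}$$

### 3.2 Logarithms of quadratic forms

Let $\boldsymbol\Omega_{j,j'}$ be the block of $\boldsymbol\Omega$ for bins $j$ and $j'$. In the Gaussian space of the process, let $P_j$ be the orthogonal projection onto the span of $\{Y_s:s\in B_j\}$. Let $R_{j,n}$ be the projection of $Y_j^*$ onto the Wiener chaoses of order at least $2n$. Since $Y_j^*$ is an even function of the data, $R_{j,1}=Y_j^*-EY_j^*$.

**Lemma 1.** *There are constants $c_n>0$ such that $c_n\le\operatorname{Var}R_{j,n}\le C$. Moreover, for all $j,j'$,*
$$|\operatorname{Corr}(R_{j,n},R_{j',n})|\le\|P_jP_{j'}\|^{2n},\tag{8}$$
$$\operatorname{Cov}(Y_j^*,Y_{j'}^*)\ge c\,\frac{\|\boldsymbol\Omega_{j,j'}\|_2^2}{\operatorname{tr}\boldsymbol\Omega_{j,j}\operatorname{tr}\boldsymbol\Omega_{j',j'}}.\tag{9}$$

*Proof.* Up to an additive constant, $Y_j^*=\log\sum_i\vartheta_iX_i^2$, with fewer than $2m$ independent standard normal variables $X_i$ and a probability vector $\vartheta$. The sum lies between $\min X_i^2$ and $\max X_i^2$. By dominated convergence, its logarithm is an $L^2$-continuous function of $\vartheta$ on the closed simplex. It is never a polynomial in the $X_i$, so compactness gives both variance bounds.

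Inequality (8) is the standard chaos bound; compare Arcones (1994). If $h,h'$ are the kernels of order $r$ of $Y_j^*,Y_{j'}^*$, then $\langle h,h'\rangle=\langle h,(P_jP_{j'})^{\otimes r}h'\rangle$. Sum over $r\ge2n$ and apply the Cauchy–Schwarz inequality.

For (9), rescale both bins to have trace one, and let $Q,Q'$ be their sums of squares. Frullani's integral gives
$$\operatorname{Cov}(\log Q,\log Q')=\int_0^\infty\!\!\int_0^\infty\operatorname{Cov}\{\exp(-xQ),\exp(-x'Q')\}\,\frac{dx\,dx'}{xx'}.$$
Fubini's theorem applies because $\int_0^\infty|\exp(-x)-\exp(-xQ)|\,dx/x=|\log Q|$ is square integrable. By the Gaussian Laplace transform, the covariance in the integrand is
$$E\exp(-xQ)\,E\exp(-x'Q')\,\{\det(\mathbb I-GG^t)^{-1/2}-1\},$$
where
$$G=2\sqrt{xx'}(\mathbb I+2x\boldsymbol\Omega_{j,j})^{-1/2}\boldsymbol\Omega_{j,j'}(\mathbb I+2x'\boldsymbol\Omega_{j',j'})^{-1/2},\qquad\|G\|<1 .$$
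The term in braces is at least $\|G\|_2^2/2$. For $x,x'\le1$, both expectations are at least $\exp(-1)$, and $\|G\|_2^2\ge4xx'\|\boldsymbol\Omega_{j,j'}\|_2^2/9$. Integration over this square proves (9). ∎

Since the diagonal of $\boldsymbol\Gamma_k$ is bounded, statement 2 of Theorem 1 implies statement 1. The next two subsections close the cycle.

### 3.3 Sufficiency of (C1)

Assume (C1). Each $\boldsymbol\Gamma_k$ is positive definite, because $(Y_1^*,\dots,Y_T^*)$ has a density. We may therefore take $N$ large.

Any $J\subset I$ contains a member of some $\mathcal D_n(I)$ of length at least $|J|/4$. Keeping only this term in (C1) and using (2), we get
$$q(I)\le C(|J|/|I|)^{\delta/2}q(J)\qquad(J\subset I).\tag{10}$$
Choose $n_0$ with $2^{n_0}\le N<2^{n_0+1}$. For each $s$, choose $J_s\in\mathcal D_{n_0}([0,\pi])$ containing $\lambda_s$, and put $q_s=q(J_s)$. By (3) and (10),
$$cN^{\delta/2}\le q_s\le CN^2.\tag{11}$$

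For $0\le n\le n_0$, let $I_n(s)$ be the dyadic interval of length $2^n|J_s|$ containing $J_s$. Write $\tilde I$ for the union of a dyadic interval $I$ and its neighbours of the same length. The sets $E_{s,0}=\tilde I_0(s)$ and $E_{s,n}=\tilde I_n(s)\setminus\tilde I_{n-1}(s)$ partition $[0,\pi]$. For $\lambda\in E_{s,n}$ we have $|[J_s,\lambda]|\ge|\tilde I_n(s)|/6$. Thus (2), (6) and (10) give, for $0<s<N$,
$$N\int_{E_{s,n}}\phi_s^2\,d\mu\le Cq(I_n(s)),\qquad\text{and by summation}\quad N\omega_{ss}\le Cq_s.\tag{12}$$

**Step 1: small sets of components are not nearly collinear.** We show that, for every set $B$ of at most $4m$ indices,
$$\operatorname{Var}\sum_{s\in B}x_sY_s\ge\frac cN\max_{s\in B}x_s^2q_s.\tag{13}$$
Let $s$ attain the maximum. By independence we may discard the indices of the other parity. Let $U=\{\lambda\in[0,\pi]:|\lambda-\lambda_s|\le\eta/N\}$, where $\eta\le1$.

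Take $t\in B\setminus\{s\}$, $\lambda\in U$ and $H=[J_s,J_t]$. By (2), $\ell([\lambda_t,\lambda])\ge c\ell(H)$ and $\sin\lambda\le CN\ell(J_s)$. By (3) and (10), $q_s\le C\{\ell(H)/\ell(J_s)\}^2q_t$. Hence $|g_t(\lambda)|\le CN\sqrt{q_t/q_s}$. Also $|u_e(\lambda)|\le\eta/2$ and $|x_t|\le|x_s|\sqrt{q_s/q_t}$. With (11), this gives
$$|x_t\phi_t(\lambda)|\le C(\eta+N^{-\delta/4})\sqrt N\,|x_s| .$$
Fix $\eta$ small. By (7), $|\sum_tx_t\phi_t|\ge c\sqrt N|x_s|$ on $U$. By (3) and (10),
$$N^2\mu(U)\ge cq(U)\ge cq(U\cup J_s)\ge cq_s .$$
Integration over $U$ proves (13). In particular, $N\omega_{ss}\ge cq_s$ for every $s$.

We now deduce that
$$\operatorname{Var}\sum_{s\in B}x_sY_s\ge c\sum_{s\in B}x_s^2\omega_{ss}.\tag{14}$$
By (12) and (13), each term $x_sY_s$ with $0<s<N$ has variance at most a constant times the left side. By the triangle inequality, so does $x_0Y_0+x_NY_N$, where absent coefficients are zero. Splitting (4) at $\pi/2$ and using (5) gives $|\omega_{0N}|\le CN^{-1/2}(\omega_{00}^{1/2}+\omega_{NN}^{1/2})$. Since $N\omega_{ss}\ge cq_s\to\infty$, the correlation of $Y_0$ and $Y_N$ tends to zero. This proves (14).

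Let $\rho_{st}$ be the correlation of $Y_s$ and $Y_t$. Applied to one bin, (14) gives $P_j\le C\sum_{s\in B_j}Y_s\otimes Y_s/\omega_{ss}$. Applied to two bins, it bounds the angle between their spans from below. Thus, for some $\theta<1$ independent of $k$,
$$\|P_jP_{j'}\|^2\le\operatorname{tr}(P_jP_{j'})\le C\sum_{s\in B_j,\,t\in B_{j'}}\rho_{st}^2,\qquad\|P_jP_{j'}\|\le\theta\quad(j\ne j').\tag{15}$$

**Step 2: the matrix $[\rho_{st}^2]$ has bounded norm.** This matrix is positive semidefinite, with nonnegative entries and unit diagonal. It therefore suffices to bound its quadratic form at vectors $a\ge0$ supported on indices $0<s<N$ of one parity. That form equals $\|\Psi\|_4^4$, where $\Psi$ has columns $\sqrt{a_s/\omega_{ss}}\,\phi_s$.

Write $\Psi=\sum_n\Psi_n$, where $\Psi_n$ has column $s$ restricted to $E_{s,n}$. By (12) and (13), the columns of $\Psi_n$ with $I_n(s)=I$ have total squared norm
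$$W_I\le C\sum_{s:\,I_n(s)=I}a_s\frac{q(I)}{q_s}\le C2^{-\delta n/2}\Big(\sum_{s:\,I_n(s)=I}a_s^2\Big)^{1/2}.$$
The last step uses the Cauchy–Schwarz inequality, (C1), and the fact that each $J_s$ contains at most two frequencies.

These columns are supported in $\tilde I$. Split the intervals $I$ into four classes, within each of which the $\tilde I$ are disjoint. Each class contributes an orthogonal direct sum, so
$$\|\Psi_n\|_4\le4\Big(\sum_IW_I^2\Big)^{1/4}\le C2^{-\delta n/4}\|a\|^{1/2}.$$
Summing over $n$ gives $\|\Psi\|_4^4\le C\|a\|^2$.

**Step 3: the eigenvalues of $\boldsymbol\Gamma_k$.** By Step 2 and (15), the matrix $[\|P_jP_{j'}\|^2]$ has bounded norm. Lemma 1 with $n=1$ now gives $\|\boldsymbol\Gamma_k\|\le C$. For the smallest eigenvalue, (8) and (15) give, for every real vector $a$,
$$\operatorname{Var}\sum_ja_jY_j^*\ge\operatorname{Var}\sum_ja_jR_{j,n}\ge(1-C\theta^{2n-2})\sum_ja_j^2\operatorname{Var}R_{j,n}.$$
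For a sufficiently large fixed $n$, the right side is at least $c_n\|a\|^2/2$. Thus (C1) implies statement 2 of Theorem 1.

### 3.4 Necessity of (C1)

We prove a local statement, which is also needed for Theorem 2. The case $\mathcal K=[0,\pi]$ completes the proof of Theorem 1.

**Lemma 2.** *If $\sup_k\|\boldsymbol\Gamma_k^{\mathcal K}\|<\infty$, then (C1), including positivity of $q$, holds for all intervals $I\subset\mathcal K$.*

We use Macaev's theorem on triangular truncation (Gohberg and Krein, 1970, Ch. III). It states that the strictly upper and strictly lower triangular parts of a finite block operator matrix $A$ have Schatten 4-norm at most $C_0\|A\|_4$, with an absolute constant $C_0$.

*Proof.* Fix $I\subset\mathcal K$ and $n\ge1$, and call the members $J$ of $\mathcal D_n(I)$ cells.

**Step 1: a positive test inequality.** We show that, for all weights $b_J\ge0$,
$$\sum_{J,J'}\frac{b_Jb_{J'}}{p(J)p(J')}\,\tau([J,J'])^2\le C\|b\|^2.\tag{16}$$
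Choose $N$ with $25m\le N|J|\le50m$. The interior of each cell contains at least $4m+2$ frequencies. Hence there are an even index $s_0(J)$ and an odd index $s_1(J)$ whose bins lie in that interior. By (6), these bins have trace at most $Cp(J)/N$.

For fixed $e$, put weight $b_J$ on the bin of $s_e(J)$. The hypothesis, (4) and (9) show that the operator $\Psi_e$ with columns
$$\sqrt{b_J/p(J)}\,(u_eg_{s_e(J)}+v_e)$$
satisfies $\|\Psi_e\|_4^4\le C\|b\|^2$.

We first remove $v_e$. Since $\mu$ has infinite support, we can fix $\xi\in(0,\pi)$ such that $\nu$ charges both $[0,\xi)$ and $(\xi,\pi]$. Let $\chi_e=u_e\sin\lambda\,\mathbf 1_{(\xi,\pi]}$. We have $u_0v_0+u_1v_1=0$ and $u_0^2+u_1^2=1$. Also $g_s\ge\frac12\sin\lambda$ for $\lambda>\lambda_s$. Therefore, whenever $\lambda_{s_0},\lambda_{s_1}\le\xi$,
$$\sum_{e=0}^1\int(u_eg_{s_e}+v_e)\chi_e\,d\mu\ge\tfrac12\nu((\xi,\pi])>0.\tag{17}$$
It follows that
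$$\sum_{J\subset[0,\xi]}b_J/p(J)\le C\sum_e\|\Psi_e^*\chi_e\|^2\le C\|b\| .$$
The cells in $[\xi,\pi]$ are treated symmetrically. At most one cell remains, and for it we use $p(J)\ge c$. Thus $\sum_Jb_J/p(J)\le C\|b\|$. The rank one operator with columns $\sqrt{b_J/p(J)}\,v_e$ therefore obeys the same bound as $\Psi_e$, and we subtract it.

By triangular truncation, the bound persists when column $J$ is restricted to the right of $J$, and also when it is restricted to the left of $J$. The two sides and two parities give four Gram matrices with nonnegative entries. For $\lambda\notin[J,J']$,
$$g_{s_e(J)}(\lambda)\,g_{s_e(J')}(\lambda)\ge\sin^2\lambda\big/\ell\big([[J,J'],\lambda]\big)^2 .$$
Since $u_0^2+u_1^2=1$, the four $(J,J')$ entries sum to at least $\tau([J,J'])\sqrt{b_Jb_{J'}/\{p(J)p(J')\}}$. This proves (16).

**Step 2: $p$ and $q$ are comparable.** Take $n\ge2$. Let $b_J=1$ on the $2^{n-1}$ cells in the middle half of $I$, and $b_J=0$ elsewhere. For these cells, (2) gives $p(J)\le C\{\tau(I)+16^nq(I)\}$. Since $\tau([J,J'])\ge\tau(I)$, inequality (16) yields
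$$\frac{\tau(I)}{\tau(I)+16^nq(I)}\le C2^{-n/2}.$$
Choosing one large $n$, we obtain $p(I)\le Cq(I)$ for every $I\subset\mathcal K$. In particular $q(I)>0$. Since $p$ is decreasing, $q(J)\ge cq(I)$ whenever $J\subset I\subset\mathcal K$. If also $|J|\ge|I|/4$, then $\nu(J)\ge c\nu(I)$ by (2).

**Step 3: geometric decay.** Return to an arbitrary $n\ge1$. Given cells $J,J'$, let $H_0\subset\dots\subset H_r=I$ be their common ancestors in $\bigcup_{l\le n}\mathcal D_l(I)$. The sets $H_i\setminus H_{i-1}$ are disjoint and avoid $[J,J']$. By Step 2, each has $\nu$-mass at least $c\nu(H_i)$. Together with (2) and (3), this gives
$$\tau([J,J'])\ge c\sum_{i=1}^rq(H_i)\ge c\sum_{i=0}^{r-1}q(H_i).$$
Put $Z_l=\sum_{H\in\mathcal D_l(I)}q(H)^{-2}$, and insert $b_J=1/q(J)$ into (16). Discarding cross products between different ancestors, we get
$$\sum_{l=1}^n\ \sum_{H\in\mathcal D_l(I)}q(H)^2\Big\{\sum_{J\subset H}q(J)^{-2}\Big\}^2\le CZ_n .$$
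By the Cauchy–Schwarz inequality, the sum over $H$ is at least $Z_n^2/Z_l$. Hence there is $C_1\ge2$, independent of $I$ and $n$, such that
$$V_n:=\sum_{l=1}^nZ_l^{-1}\le C_1Z_n^{-1}=C_1(V_n-V_{n-1}).$$
Thus $V_{n-1}\le(1-1/C_1)V_n$ for every $n$, and so $Z_n\le C_1(1-1/C_1)^{n-1}Z_1$. Step 2 gives $Z_1\le Cq(I)^{-2}$, and (C1) follows. ∎

### 3.5 Proof of Theorem 2

Statement 2 clearly implies statement 1. For the other implications we magnify $\mu$ around a frequency. Write $\mu(x,h)=\mu([x-h,x+h])$. Let $N_i\to\infty$, and let $x_i=\pi s_i/N_i$, with integers $s_i$, stay in a compact subset of $(0,\pi)$. Define measures on $\mathbb R$ by
$$\mu_i(E)=\mu(x_i+E/N_i)\big/\mu(x_i,1/N_i).$$
Suppose that $\mu_i\to\mu_\infty$ vaguely and that, for some $\gamma<2$,
$$\mu_i([-R,R])\le CR^\gamma\qquad(R\ge1).\tag{18}$$

Take the sample size $k=LN_i+1$, with a fixed integer $L\ge1$, and put $S(z)=\sin(z/2)/z$. By (4), the function $(2LN_i)^{-1/2}\phi_{Ls_i+r}(x_i+z/N_i)$ converges, up to sign, to $S(Lz-\pi r)$, locally uniformly in $z$. By (5), it is bounded by a multiple of $1/(1+|z|)$. With (18) controlling the tails, we obtain for fixed integers $r,r'$ of equal parity
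$$\frac{|\omega_{Ls_i+r,\,Ls_i+r'}|}{2LN_i\,\mu(x_i,1/N_i)}\to\left|\int S(Lz-\pi r)S(Lz-\pi r')\,d\mu_\infty(z)\right|.\tag{19}$$

**Condition (C2) implies statement 2.** Under (C2), $\mu$ has no atoms in $(0,\pi)$. Comparing adjacent intervals shows that every sequence $\mu_i$ converges vaguely to half of Lebesgue measure. Also $\mu(x,2h)/\mu(x,h)\to2$ uniformly on $\mathcal K$. Iteration gives
$$cR^{7/8}\le\frac{\mu(x,R/N)}{\mu(x,1/N)}\le CR^{9/8}\qquad(x\in\mathcal K,\ 1\le R\le\pi N).\tag{20}$$
The upper bound extends to all $R\ge1$, so (18) holds.

The translates of $S$ by multiples of $2\pi$ are orthogonal for Lebesgue measure. Hence (19) with $L=1$ gives, for every fixed $r\ne0$ and uniformly in $\lambda_s\in\mathcal K$,
$$\frac{\omega_{ss}}{N\mu(\lambda_s,1/N)}\to\frac\pi2,\qquad\frac{\omega_{s+r,s+r}}{\omega_{ss}}\to1,\qquad\rho_{s,s+r}\to0 .$$

For distinct $\lambda_s,\lambda_t\in\mathcal K$, split the integral (4) at their midpoint. Using (5) and (20) on dyadic shells around each point, we get
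$$|\omega_{st}|\le C|s-t|^{-7/8}(\omega_{ss}+\omega_{tt}).$$
Inequality (20) also gives $\omega_{ss}/\omega_{tt}\le C|s-t|^{1/4}$. Thus $|\rho_{st}|\le C|s-t|^{-3/4}$, which is square summable. It follows that $\max_s\sum_{t\ne s}\rho_{st}^2\to0$, over frequencies in $\mathcal K$.

Each block $\boldsymbol\Omega_{j,j}$, divided by its first diagonal entry, tends to $\mathbb I$ uniformly. The first bound in (15) therefore applies. By (8), the absolute off-diagonal row sums of $\boldsymbol\Gamma_k^{\mathcal K}$ tend to zero uniformly. By the continuity in the proof of Lemma 1, the diagonal entries tend uniformly to $\operatorname{Var}\log\chi_m^2=\psi'(m/2)$. This is statement 2.

**Statement 1 implies (C2).** On each interior band, the matrices are bounded and their off-diagonal entries tend to zero uniformly. Lemma 2, applied to a slightly larger band, gives positivity of $q$ and inequality (10) there. Since $q(I)$ is comparable to $\mu(I)/|I|^2$ on such a band, (18) holds for some $\gamma<2$.

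Every sequence $\mu_i$ thus has a vaguely convergent subsequence, and its limit satisfies $\mu_\infty([-1,1])\ge1$. We show that $\mu_\infty$ is a multiple of Lebesgue measure.

Indices at distance at least $2m$ lie in different bins. By (19), the traces of these bins are $O\{N_i\mu(x_i,1/N_i)\}$. Hence (9) shows that the integral in (19) vanishes when $|r-r'|\ge2m$.

Put $z_r=\pi r/L$. Let $u(z)=\sin(Lz/2)$ for even indices and $u(z)=\cos(Lz/2)$ for odd indices. The vanishing says that
$$\int u(z)^2\left(\frac1{z-z_r}-\frac1{z-z_{r'}}\right)d\mu_\infty(z)=0.\tag{21}$$
Comparison with a third, distant index extends (21) to all $r,r'$ of equal parity.

Let $F$ be a Schwartz function whose Fourier transform has compact support in $(-L/2,L/2)$. The sampling theorem gives
$$F(z)=\sum_ra_r\frac{u(z)}{z-z_r},\qquad a_r=\frac{F(z_r)}{u'(z_r)},$$
where $r$ runs over one parity. Poisson summation gives $\sum_ra_r=0$.

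Fix $r'$, multiply (21) by $a_r$, and sum over $r$. The $a_r$ decrease rapidly, and the integrand in (21) is $O\{(1+r^2)/(1+z^2)\}$. We may therefore interchange sum and integral, which gives $\int uF\,d\mu_\infty=0$. Using both choices of $u$, we conclude that
$$\int\exp(\pm\mathrm iLz/2)F(z)\,d\mu_\infty(z)=0 .$$

So the Fourier transform of the tempered distribution $\mu_\infty$ vanishes on $(-L,L)\setminus\{0\}$ for every $L$. Hence $\mu_\infty$ has a nonnegative polynomial density. By (18), that polynomial is constant.

Finally, suppose that the ratio in (C2) stays away from one along $h_i\to0$ and points $x_i'$ in an interior band. Take $N_i=\lceil1/h_i\rceil$, and let $x_i$ be the grid point nearest to $x_i'$. Along a subsequence, $N_i(x_i'-x_i)$ converges and $\mu_i$ tends to a positive multiple of Lebesgue measure. The ratio then tends to one, a contradiction. ∎

## 4 Application

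By (1) and Theorem 1, decorrelation can reduce a least squares variance by an unbounded factor exactly when (C1) fails. We check the conditions in four settings.

**(1) Muckenhoupt densities.** Suppose that $f$ is an $A_2$ weight, that is, $\int_If\int_If^{-1}\le A|I|^2$ for all intervals. Then (C1) holds.

To see this, put $w(I)=\int_If^{-1}$. By (3), $q(I)\le C/w(I)$. On the middle half of $J$, the sine is comparable to its maximum on $J$. The Cauchy–Schwarz inequality on that half gives $q(J)\ge c/w(J)$. The same inequality shows that each half of $I$ has $w$-mass at least $w(I)/(4A)$. Consequently,
$$\sum_{J\in\mathcal D_n(I)}\frac{q(I)^2}{q(J)^2}\le C\max_{J\in\mathcal D_n(I)}\frac{w(J)}{w(I)}\le C\Big(1-\frac1{4A}\Big)^n.$$

For example, let $f$ be comparable to a finite product $\prod_i|\lambda-x_i|^{a_i}$, with distinct $x_i\in[0,\pi]$ and $a_i>-1$. Then $\kappa_k$ is bounded if and only if all $a_i<1$. In that range, $f$ is an $A_2$ weight. Otherwise $q$ stays bounded on intervals shrinking to some $x_i$, contrary to (10). Thus fractional Gaussian noise has bounded $\kappa_k$ for every Hurst index in $(0,1)$, whereas differenced white noise does not.

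**(2) Singular spectra.** Divide $[0,\pi]$ into thirds with masses $\vartheta,1-2\vartheta,\vartheta$, where $0<\vartheta<1/2$, and repeat within each third. By the law of large numbers for ternary digits, the resulting measure is singular unless $\vartheta=1/3$.

Adjacent triadic intervals of equal length have mass ratio $1$ or $\{\vartheta/(1-2\vartheta)\}^{\pm1}$. Hence nearby intervals of comparable length have comparable mass, and $q(I)$ is comparable to $\mu(I)/|I|^2$. We may thus replace the intervals in (C1) by triadic ones, at the cost of constant factors. If $3^l\le2^n<3^{l+1}$, the sum in (C1) is comparable to
$$\big[\{2\vartheta^{-2}+(1-2\vartheta)^{-2}\}/81\big]^l.$$
Therefore $\kappa_k$ is bounded if and only if
$$2\vartheta^{-2}+(1-2\vartheta)^{-2}<81.$$
This holds for $\vartheta=1/4$ and fails for $\vartheta=1/7$.

Measures with property (C2) are called symmetric in harmonic analysis, and singular ones exist (Carleson, 1967; Aleksandrov et al., 1999). By Theorem 2, a perfectly predictable process can therefore have, asymptotically on every interior band, the same log-average periodogram covariance matrix as white noise.

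**(3) Continuous positive densities.** Here Theorem 2 extends to the whole matrix. The $\phi_s$ of one parity are orthonormal in $L^2(d\lambda/\pi)$. Bessel's inequality and (5) give, uniformly in $s$,
$$\sum_t\{\omega_{st}-f(\lambda_s)\mathbf 1_{s=t}\}^2\le\frac1\pi\int_0^\pi\{f(\lambda)-f(\lambda_s)\}^2\phi_s(\lambda)^2\,d\lambda\to0 .$$
The row sum argument of Section 3.5 then yields $\|\boldsymbol\Gamma_k-\operatorname{diag}\{\psi'(|B_j|/2)\}\|\to0$. Under the assumptions of Klockmann and Krivobokova (2023), the variance reduction from the off-diagonal entries is thus a finite sample effect, for every Hölder exponent.

**(4) A gain in the rate of convergence.** Let $f$ be continuous and comparable to $\lambda^a$ on $[0,\pi]$, with $a>2$. Suppose that $f$ is known up to a constant factor, whose logarithm is estimated as the intercept of the regression. Then
$$\operatorname{Var}(\text{OLS})\ge ck^{-2/a},\qquad\operatorname{Var}(\text{GLS})\le Ck^{-1}.$$
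For the second bound, GLS is at least as precise as the average over the bins in $[1,2]$, to which Theorem 2 applies.

For the first bound, let $\mathcal S$ be the union of the bins with frequencies in $(0,N^{-1/a}]$. Its size is of order $N^{1-1/a}$. By (5), $\omega_{ss}\le C(\lambda_s^a+1/N)\le C/N$ on $\mathcal S$. Applying (17) to disjoint pairs of adjacent indices shows that $[\omega_{st}]_{s,t\in\mathcal S}$ has operator norm at least $c|\mathcal S|/N$. Hence (9) gives $\operatorname{Var}\sum_jY_j^*\ge c|\mathcal S|^2$, as required.

For twice differenced white noise, decorrelation thus improves the variance from at least $ck^{-1/2}$ to $O(k^{-1})$. That leakage harms log-periodogram regression for overdifferenced series is known; see Hurvich and Ray (1995).

## 5 Discussion

We have characterized the spectral measures of infinite support for which the log-average periodogram is uniformly well conditioned, and those for which it is asymptotically white on interior bands. The ratio $q(I)/q(J)$ compares the leakage from $I$ into a frequency cell $J$ with the power in the cell itself. It enters (C1) squared because the logarithm of a sum of squares has no first order chaos.

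The two criteria resemble classical results on the past and future of a stationary process. A positive angle between past and future corresponds to an $A_2$ density (Helson and Szegő, 1960; Hunt et al., 1973), and their asymptotic orthogonality was characterized by Helson and Sarason (1967). Those properties force the spectral measure to be absolutely continuous. Conditions (C1) and (C2) do not.

Our results concern Gaussian data, the DCT I and fixed $m$. Theorem 2 leaves out neighbourhoods of $0$ and $\pi$. The comparison (1) concerns variances and uses the exact covariance matrix. Growing $m$, and the cost of estimating $\boldsymbol\Gamma_k$ when (C1) fails, remain open.
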